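# When Binary Bottlenecks Must Learn the True Concepts: A Sharp Threshold under a Gaussian Softmax Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Concept Bottleneck Models (ICBMs) learn binary features from class labels alone and present them as concepts. We ask when these features must be the concepts that generated the labels. In our model, $N$ weakly dependent binary concepts, with frequencies bounded away from zero and one and joint entropy $H$, determine a $K$-class softmax through Gaussian weights. For a population excess cross-entropy $\epsilon\to0$, let $Q=\frac{K-1}{2}\log_2(1/\epsilon)$. We prove that $Q=H$ is a sharp threshold as $N\to\infty$. If $Q\ge(1+\gamma)H$ for a fixed $\gamma>0$, then with high probability *every* ICBM of width $O(N)$ that attains this risk with a weakly dependent code recovers almost all true concepts as individual units. The feature extractor and the linear head are arbitrary, and two classes suffice. If $Q\le H$, an ICBM with a nearly uniform code attains the same risk while being essentially uncorrelated with the true concepts. Finally, when $Q/N\to\infty$, the narrowest ICBM that attains the risk has $(1+o(1))N$ units and recovers almost all concepts, with no assumption on its code.

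## 1 Introduction

Concept Bottleneck Models [1] explain a prediction through intermediate attributes, but they need attribute annotations. Park et al. [2] remove this requirement. They train the last feature layer with a smooth activation, HTAF, and deploy it with the Heaviside function. The resulting Implicit Concept Bottleneck Model (ICBM) is a binary feature extractor followed by a linear head, and a language model names each binary unit afterwards.

Naming a unit is justified only if the data determine that unit. If two equally accurate ICBMs can have unrelated units, the names describe an accident of training. A second question, left open in [2], is how many units an ICBM should have.

Identifiability arguments based on inverting the head do not answer these questions. An ICBM typically has hundreds of units and far fewer classes, so its head has a large kernel. Moreover, it fits the class probabilities only approximately, and its feature extractor can use the permitted error in any way.

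In this paper, we answer both questions for labels generated from weakly dependent binary concepts by a softmax with Gaussian weights. The key idea is that a linear head preserves parallelograms. If four learned codes form a thin parallelogram, the four true concept vectors must nearly form one too, even though the head cannot be inverted. Each true concept is therefore almost affine in the learned bits, and a nonconstant affine function with values in $\{0,1\}$ is a single bit or its complement.

Let $H$ be the entropy of the $N$ concepts, $\epsilon\to0$ the excess risk, and $Q=\frac{K-1}{2}\log_2(1/\epsilon)$. Our contributions in this model are as follows.

1. If $Q\ge(1+\gamma)H$, every ICBM with risk at most $\epsilon$, width $O(N)$ and a code close to a weakly dependent law recovers almost all concepts (Theorem 3.2). Its width and the law of its code need not match the true ones.
2. If $Q\le H$, recovery can fail completely, even for a nearly uniform code (Theorem 3.3).
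3. If $Q/N\to\infty$, the least width that attains risk $\epsilon$ is $(1+o(1))N$, and every ICBM of that width and risk recovers almost all concepts. For independent fair concepts, the least width is $(1+o(1))\min\{N,Q\}$ in every regime (Theorem 3.4).

## 2 Related works

### 2.1 Concept bottlenecks and identifiability

Accuracy alone is weak evidence for meaningful concepts, since random projections can match post-hoc concept bottlenecks [3]. Bortolotti et al. [4] study exact likelihood maximizers under deterministic labels and a correctly specified concept space. They obtain identifiability for tasks that admit no deterministic shortcut.

Softmax representations are identifiable up to a linear map when classes outnumber features [5], and Nielsen et al. [6] give a quantitative version in that regime. Sparsity across many tasks can remove the linear ambiguity [7]. Zhou and Klindt [8] also study identifiability under a linear-softmax ground truth.

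The search for independent binary features goes back to Barlow [9]. Independence does not identify features when the decoder is nonlinear [10].

### 2.2 Linear mixtures of binary sources

The closest earlier work is that of Behr and Munk [11, 12]. They identify finite-alphabet sources from as little as one exact linear mixture, and they treat noisy observations under separation conditions. Related factorizations appear in [13] and in the hidden subset sum problem [14].

The value $Q$ is the familiar Shannon count of bits carried by $K-1$ real numbers at precision $\sqrt\epsilon$. Our problem differs from decoding a noisy mixture because the error is not random noise. A competing model chooses its encoder, head, width and code distribution after seeing the true weights. We show that the Shannon count still suffices against all such competitors whose width is $O(N)$ and whose code is weakly dependent.

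**Techniques.** We adapt the linear independence argument for list decoding of random linear codes [15], linearity testing [16], and the Friedgut–Kalai–Naor theorem [17]. We prove the versions that we need. Our notion of weak dependence is a form of the conservation of variance used in localization schemes [18].

## 3 Identifiability of implicit concepts and its application

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$. For a vector $x$, $|x|$ is its Euclidean norm and $|x|_0$ is its number of nonzero entries. The logarithm $\log$, the entropy $H(\cdot)$ and the binary entropy function $h$ use base two. The divergence $\mathrm{KL}$ uses the natural logarithm. For a function $F$ on a binary cube, $\partial_jF$ is the largest change in $F$ caused by flipping coordinate $j$.

### 3.2 Model

Fix $a\in(0,1/2]$. We call a random vector $U\in\{0,1\}^n$ **regular** if there is a latent variable $\Theta$ such that

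- given $\Theta$, the $U_k$ are independent, with $\mathbb P(U_k=1\mid\Theta)\in[a,1-a]$;
- $\mathbb E\operatorname{Var}(f(U)\mid\Theta)\ge a\operatorname{Var}f(U)$ for every $f$.

Thus the bits may share hidden causes, provided that these causes never explain almost all of the variance of a statistic.

The true concept vector $C\in\{0,1\}^N$ is a function of the input $X$. We denote its law by $\mu$, its mean by $p$, and its entropy by $H=H(C)$. We assume throughout that $C$ is regular and has Gaussian concentration:

$$
\mathbb E\,e^{F(C)-\mathbb EF(C)}\le\exp\Big(a^{-1}\sum_j(\partial_jF)^2\Big)\quad\text{for every }F. \tag{1}
$$

**Proposition 3.1.** *The following laws are regular and satisfy (1), with $a$ independent of $N$.*

*(a) Independent concepts with frequencies in $[a,1-a]$.*

*(b) Independent groups of bounded size, where the probability of each configuration of a group is bounded below.*

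*(c) Ising models with bounded degree, bounded fields and sufficiently small couplings.*

The label $Y\in[K]$, with $K\ge2$, has conditional law $\operatorname{softmax}(WC)$. The matrix $W\in\mathbb R^{K\times N}$ has independent $\mathcal N(0,1/N)$ entries. It is drawn once, independently of $X$.

An **ICBM of width $M$** consists of a measurable feature extractor $B=g(X)\in\{0,1\}^M$ and a head $(V,v)\in\mathbb R^{K\times M}\times\mathbb R^K$. All of these may depend on $W$. This covers every deployed model of [2], however it was trained. Its **risk** is the excess cross-entropy

$$
\mathbb E_X\,\mathrm{KL}\big(\operatorname{softmax}(WC)\,\|\,\operatorname{softmax}(VB+v)\big).
$$

Its **concept error** is

$$
\operatorname{Err}(B)=\min_{J,\pi}\frac1N\Big[N-|J|+\sum_{j\in J}\min\big\{\mathbb P(B_{\pi(j)}\ne C_j),\ \mathbb P(1-B_{\pi(j)}\ne C_j)\big\}\Big],
$$

where $J\subseteq[N]$ and $\pi:J\to[M]$ is injective. For $\epsilon\in(0,1)$, put

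$$
Q=\tfrac{K-1}{2}\log(1/\epsilon).
$$

In asymptotic statements, $N\to\infty$ and $a$ is fixed, while $K$, $\epsilon$ and $\mu$ may vary with $N$. A statement holds *with high probability* if it holds whenever $W$ lies in certain sets whose probabilities tend to one.

### 3.3 A sharp threshold

We call a code $B$ **$\delta$-regular** if it can be coupled with a regular $U\in\{0,1\}^M$ so that $\mathbb E|B-U|_0\le\delta N$. This condition involves only the law of the learned code.

For example, suppose that the unit frequencies lie in $[a,1-a]$ and the redundancy $\sum_kH(B_k)-H(B)$ is $r$. Then $B$ is $(\sqrt{Mr}/N)$-regular, by Marton's inequality (Appendix A.1).

**Theorem 3.2.** *For every $\gamma\in(0,1]$ there is $c_0=c_0(a,\gamma)>0$ with the following property. Suppose that $Q\ge(1+\gamma)H$. With probability at least $1-1/(c_0N)$ over $W$, for all $\delta\in[0,1]$, every ICBM with risk at most $\epsilon$, width at most $N/a$ and a $\delta$-regular code satisfies*

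$$
\operatorname{Err}(B)\le c_0^{-1}\big(\epsilon^{c_0}+e^{-c_0N}+\delta\log(2/\delta)\big).
$$

Theorem 3.2 needs no bound on the norm of the head and no continuity of the feature extractor. Since $a$ can be decreased, the width may be any fixed multiple of $N$. The next theorem shows that the condition on $Q$ cannot be weakened.

**Theorem 3.3.** *Suppose that $\epsilon\to0$ and $Q\le N$. With high probability, there is an ICBM with risk at most $\epsilon$ and width $M=(1+o(1))Q$ such that*

$$
\sum_{j\in[N]}\sum_{k\in[M]}\operatorname{Cov}(C_j,B_k)^2=o(M),\qquad \operatorname{Err}(B)\ge a/2-o(1).
$$

*If $Q\le H$, its code is $o(1)$-regular, with $U$ uniform on $\{0,1\}^M$.*

Thus, to first order in the exponent, the critical risk is $4^{-H/(K-1)}$. At larger risks, an ICBM can simply store the binary digits of the logits. At smaller risks, a weakly dependent code of width $O(N)$ must contain the true concepts.

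**Role of the assumptions.** Real-valued features could be mixed by any invertible matrix. With a nonlinear head, independent fair concepts could be replaced by their successive parities.

Some condition on the code is also needed. Write three independent fair concepts as signs $x,y,z$, and replace them by

$$
\operatorname{Maj}(x,y,z),\quad\operatorname{Maj}(x,-y,-z),\quad\operatorname{Maj}(-x,y,-z),\quad\operatorname{Maj}(-x,-y,z).
$$

Since $\operatorname{Maj}(x,y,z)=(x+y+z-xyz)/2$, the span of these four units contains $x,y,z$. Doing this for disjoint triples gives risk zero, width $4N/3$ and concept error $1/4$.

Finally, the class probabilities must be informative. If the label is a deterministic function of $X$, any assignment of distinct codewords to classes is binary, class-specific and complete in the sense of [2]. These three criteria alone therefore do not determine the concepts.

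### 3.4 Application: the number of concepts

A natural rule is to take the narrowest ICBM that attains the target risk. Let $M^*$ be its width. The following theorem justifies this rule and assumes nothing about the learned code.

**Theorem 3.4.** *Suppose that $\epsilon\to0$. The following hold with high probability.*

*(a) If $Q/N\to\infty$, then $M^*=(1+o(1))N$, and every ICBM with risk at most $\epsilon$ and width at most $(1+o(1))N$ has $\operatorname{Err}(B)\to0$.*

*(b) If $C$ is uniform on $\{0,1\}^N$, then $M^*=(1+o(1))\min\{N,Q\}$. In this case the conclusions of (a) hold as soon as $Q\ge(1+\gamma)N$ for a fixed $\gamma>0$.*

In (a), the least width counts the concepts, even when their entropy is much smaller than $N$. By Theorem 3.3, the rule cannot work when $Q\le(1-\gamma)N$. If in addition $Q\ge(1+\gamma)H$, a regular code still identifies the concepts, although the narrowest code does not.

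## 4 Conclusion

Under a Gaussian softmax model with weakly dependent concepts, we located the risk at which a regular binary bottleneck is forced to contain the true concepts. We also showed that, at sufficiently small risk, the narrowest bottleneck recovers both the concepts and their number.

The results concern population risk and average concept error. They do not show that gradient descent reaches the required risk. For nonuniform concepts, we do not know whether $Q/N\to\infty$ in Theorem 3.4(a) can be replaced by $Q\ge(1+\gamma)N$.

## A Proofs

### A.1 Preliminaries

Fix $\gamma\in(0,1]$, arbitrarily if it does not occur in the statement being proved. Constants in $\lesssim$ and $\Omega(\cdot)$ depend only on $a$ and $\gamma$. We may assume that $\epsilon$ is small and $N$ is large, since Theorem 3.2 is otherwise trivial for small $c_0$. Put

$$
\beta=\gamma/100,\qquad\eta=\epsilon^{1/2-2\beta},\qquad\rho=\epsilon^{2\beta},\qquad\theta=2^{-(1-10\beta)Q}.
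$$

**Consequences of the assumptions.** Each coordinate of a regular vector takes either value with probability at least $a$, conditionally on all the others. In particular $H\ge h(a)N$. Conditioning on $\Theta$ gives

$$
(a/2)I\preceq\operatorname{Cov}(U)\preceq(4a)^{-1}I. \tag{2}
$$

Since $\partial_j\log\mu\le\log(1/a)$, inequality (1) implies

$$
\mathbb P\big(|\log\mu(C)+H|>xN\big)\le2e^{-\Omega(x^2N)}. \tag{3}
$$

Let $S$ be any discrete variable defined jointly with $C$. By (1) and the Donsker–Varadhan inequality,

$$
\mathbb E[F(C)\mid S=s]-\mathbb EF(C)\le\mathrm{KL}\big(\mathbb P_{C\mid S=s}\,\|\,\mu\big)+a^{-1}\sum_j(\partial_jF)^2.
$$

First optimize over linear $F$. Then optimize over multiples of Hamming-Lipschitz $F$ and use Kantorovich duality. Averaging over $s$ gives

$$
\mathbb E\big|\mathbb E[C\mid S]-p\big|^2\le\frac{4H(S)}a,\qquad
\mathbb E|C-C^*|_0\le2\sqrt{\frac{NH(S)}a}, \tag{4}
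$$

for a suitably coupled $C^*\sim\mu$ that is independent of $S$.

We also use Marton's inequality [19]: any law $\nu'$ and any product law $\nu$ on $\{0,1\}^M$ have a coupling with expected Hamming distance at most $\sqrt{M\,\mathrm{KL}(\nu'\|\nu)/2}$.

**A distance between logits.** For $z\in\mathbb R^K$, define

$$
\|z\|_*=\min_{x\in\mathbb R}\frac1K\sum_k\min\{|z_k-x|,1\}.
$$

This function is symmetric and subadditive.

**Lemma A.1.** *Except with probability $\lesssim1/Q$ over $W$, every ICBM with risk at most $\epsilon$ satisfies $\mathbb E\|WC-VB-v\|_*\le\epsilon^\beta\eta$.*

*Proof.* Let $q=\operatorname{softmax}(z)$, $q'=\operatorname{softmax}(z')$ and $x_k=\ln(q_k/q'_k)$. Then

$$
\mathrm{KL}(q\|q')=\sum_kq_k(x_k+e^{-x_k}-1)\ge\tfrac13\sum_kq_k\min\{x_k^2,1\}.
$$

The vector $x$ differs from $z-z'$ by a constant, and $\sum_k1/q_k\le K\sum_ke^{2|z_k|}$. By Cauchy–Schwarz,

$$
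\|z-z'\|_*^2\le3\,\mathrm{KL}(q\|q')\cdot\frac1K\sum_ke^{2|z_k|}.
$$

The variables $\mathbb E_Ce^{2|(WC)_k|}$, $k\in[K]$, are independent, with means at most $2e^2$ and second moments at most $2e^8$. By Chebyshev's inequality, their average exceeds $2e^2+\epsilon^{-\beta}$ with probability $\lesssim\epsilon^{2\beta}/K\lesssim1/Q$. Otherwise, Cauchy–Schwarz bounds the required expectation by $\sqrt{3\epsilon(2e^2+\epsilon^{-\beta})}\le\epsilon^{1/2-\beta}$. ∎

We always include this event among the requirements on $W$.

**Lemma A.2.** *If $Z\sim\mathcal N(y,\sigma^2I_K)$ with $\sigma^2\ge\rho$, then $\mathbb P(\|Z\|_*\le8\eta)\le\theta$.*

*Proof.* On this event, at most $\beta K/2\le\beta(K-1)$ coordinates are farther than $16\eta/\beta$ from the minimizing $x$. So some coordinate is within $32\eta/\beta$ of at least $(1-\beta)(K-1)$ later ones. Take a union bound over the set of these coordinates, and condition on the first. The probability is at most

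$$
2^K\Big(\frac{32\eta}{\beta\sigma}\Big)^{(1-\beta)(K-1)}\le\epsilon^{(1/2-5\beta)(K-1)}=\theta.
$$

Here we used $2^K\le4^{K-1}$, $\eta/\sigma\le\epsilon^{1/2-3\beta}$ and the smallness of $\epsilon$. ∎

**Lemma A.3.** *If $\epsilon\to0$, then with high probability every ICBM with risk at most $\epsilon$ has $H(B)\ge(1-o(1))\min\{H,Q\}$.*

*Proof.* Let $m(c)=\mu\{\tilde c:\|W(\tilde c-c)\|_*\le2\eta\}$ and $m_0=2^{-(1-11\beta)\min\{H,Q\}}$. Separating the $\tilde c$ within Hamming distance $\rho N$ of $c$ and using Lemma A.2 gives

$$
\mathbb E_Wm(c)\le\theta+\mu(c)\big(2^{h(\rho)}a^{-\rho}\big)^N.
$$

Since $\rho\to0$, (3) and Markov's inequality show that $\mu\{m>m_0\}=o(1)$ with high probability.

For a given ICBM, let $A_b$ be the set of $c$ with $m(c)\le m_0$ and $\|Wc-Vb-v\|_*\le\eta$. Subadditivity gives $\mu(A_b)\le m_0$. By Lemma A.1, the event $C\in A_B$ has probability $1-o(1)$. Under the product of the marginals, it has probability at most $m_0$. Data processing gives

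$$
H(B)\ge I(B;C)\ge(1-o(1))\log(1/m_0)-1.
$$

Since $\beta$ can be arbitrarily small, the lemma follows. ∎

The next lemma is a version of the Friedgut–Kalai–Naor theorem for regular vectors.

**Lemma A.4.** *Let $U$ be regular, $S$ real and independent of $U$, and $A$ a $\{0,1\}$-valued variable with $\mathbb E(A-\langle\lambda,U\rangle-S)^2\le\zeta$. Then $\mathbb P(A\ne\hat A)\lesssim\zeta$, where $\hat A$ is $U_k$ or $1-U_k$ for a fixed $k$, or a $\{0,1\}$-valued function of $S$.*

*Proof.* We may assume that $\zeta$ is small. Using the independence of $S$ and conditioning on $\Theta$,

$$
1-2\pi^2\zeta\le\mathbb E\cos\big(2\pi(\langle\lambda,U\rangle+S)\big)\le\big|\mathbb Ee^{2\pi i\langle\lambda,U\rangle}\big|\le\exp\Big(-a\sum_k\sin^2(\pi\lambda_k)\Big).
$$

Hence the integer vector $m$ nearest to $\lambda$ satisfies $|\lambda-m|^2\lesssim\zeta$. Let $S'$ be the integer nearest to $S+\mathbb E\langle\lambda-m,U\rangle$. By (2) and Markov's inequality, $A=\langle m,U\rangle+S'$ except with probability $\lesssim\zeta$. This settles the case $m=0$.

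Let $m\ne0$ and $y\in\mathbb Z$. Unless $(m,y)$ is $(e_k,0)$ or $(-e_k,1)$ for some $k$, we have

$$
\mathbb P\big(\langle m,U\rangle+y\notin\{0,1\}\big)\ge a^2.
$$

This is clear if $m$ has one nonzero entry. Otherwise, varying two bits with nonzero coefficients produces at least three values, and each pattern has conditional probability at least $a^2$. Therefore $m=\pm e_k$, and $S'$ takes the matching value except with probability $\lesssim\zeta$. ∎

### A.2 Proof of Theorem 3.2

The hypothesis gives $\theta\le2^{-(1+\gamma/2)H}$. Let $\mathcal T=\{c:\mu(c)\ge2^{-(1+\gamma/8)H}\}$. Then $|\mathcal T|\le2^{(1+\gamma/8)H}$, and $\mu(\mathcal T)\ge1-e^{-\Omega(N)}$ by (3).

Fix a small $\alpha>0$ with $h(4\alpha)+12\alpha\le h(a)$. For $y\in\mathbb R^K$, define

$$
\mathcal A_y=\big\{c:\text{ some }\tilde c\in\mathcal T\text{ has }|\tilde c-c|_0\ge\alpha N\text{ and }\|W(\tilde c-c)-y\|_*\le2\eta\big\}.
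$$

**Lemma A.5.** *There is $\kappa=\kappa(a,\gamma)>0$ such that the following hold with probability $1-e^{-\Omega(N)}$.*

*(a) Every $d\in\{-4,\dots,4\}^N$ with $\rho N\le|d|_0\le4\alpha N$ has $\|Wd\|_*>8\eta$.*

*(b) $\mu(\mathcal A_y)\le2^{-\kappa N}$ for all $y\in\mathbb R^K$ simultaneously.*

*Proof of (a).* There are at most $2^{(h(4\alpha)+12\alpha)N}\le2^H$ such vectors. Apply Lemma A.2 and a union bound.

*Proof of (b).* Choose a small $s>0$ with $h(16s^2)+16s^2\le a\alpha/4$. Put

$$
\kappa=\min\{a\alpha/2,\ \gamma h(a)/16\},\qquad L=\lceil12/\gamma\rceil.
$$

Call a tuple $(c_0,\dots,c_L)$ *aligned* if there are $\tilde c_0,\dots,\tilde c_L\in\mathcal T$ whose differences $d_i=\tilde c_i-c_i$ satisfy, for all $i\in[L]$,

$$
\operatorname{dist}\big(d_i,\operatorname{span}(d_0,\dots,d_{i-1})\big)\ge s\sqrt N,\qquad\|Wd_i-Wd_0\|_*\le4\eta.
$$

Let $\Phi(W)$ be the $\mu^{\otimes(L+1)}$-measure of the aligned tuples. Under the distance condition, $Wd_i$ given $Wd_0,\dots,Wd_{i-1}$ is an isotropic Gaussian with variance at least $s^2\ge\rho$. Lemma A.2 therefore gives

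$$
\mathbb E\Phi\le|\mathcal T|^{L+1}\theta^L.
$$

Suppose that $\mu(\mathcal A_y)>2^{-\kappa N}$ for some $y$. For each $c\in\mathcal A_y$, choose a witness $\tilde c$ and put $d(c)=\tilde c-c$. The vector $d(c)$ determines $c$ on its support. So each value of $d(c)$ accounts for $\mu$-measure at most $(1-a)^{\alpha N}\le2^{-a\alpha N}$.

Let $F$ be a subspace of dimension at most $L$. Its ball of radius $\sqrt N$ has an $s\sqrt N$-net of size at most $(3/s)^L$. Two ternary vectors within $2s\sqrt N$ of the same net point differ in at most $16s^2N$ coordinates. Hence

$$
\mu\big\{c\in\mathcal A_y:\operatorname{dist}(d(c),F)<s\sqrt N\big\}\le(3/s)^L\,2^{-3a\alpha N/4}\le2^{-\kappa N-1}.
$$

Choosing $c_0,\dots,c_L\in\mathcal A_y$ one at a time now shows that $\Phi\ge2^{-(\kappa N+1)(L+1)}$. This last event does not involve $y$. Since $\kappa N+1\le\gamma H/8$, Markov's inequality bounds its probability by

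$$
2^{(1+\gamma/4)(L+1)H-(1+\gamma/2)LH}\le2^{-H}.\qquad∎
$$

Fix $W$ satisfying Lemmas A.1 and A.5. Fix an ICBM as in the theorem, together with a joint law of $(C,B,U)$ in which $U$ is regular and $\mathbb E|B-U|_0\le\delta N$.

**Step 1: nearby codes have nearby concepts.** The number of $d\in\{-1,0,1\}^M$ with $|d|_0\le\tau N$ is at most $(2e/(a\tau))^{\tau N}$. Choose $\tau\in(0,1)$ so that this is at most $2^{\kappa N/2}$.

Call $(c,b)$ *good* if $c\in\mathcal T$, $\|Wc-Vb-v\|_*\le\eta$, and $c\notin\mathcal A_{Vd}$ for every such $d$. Then $(C,B)$ is good except with probability $\epsilon^\beta+e^{-\Omega(N)}$. For two good pairs $(c,b)$ and $(\tilde c,\tilde b)$, the definition of $\mathcal A_{V(\tilde b-b)}$ gives

$$
|\tilde b-b|_0\le\tau N\quad\Longrightarrow\quad|\tilde c-c|_0<\alpha N. \tag{5}
$$

**Step 2: a random parallelogram.** Let $t=\min\{a^2/16,\,a\tau/8\}$. Let $\Xi\in\{-1,0,1\}^M$ have independent coordinates, equal to each of $\pm1$ with probability $t$.

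Independently draw the latent variable $\Theta$ of $U$, and write $q_k=\mathbb P(U_k=1\mid\Theta)$. Generate $(U^1_k,U^2_k)$ independently over $k$ as follows.

- If $\Xi_k=1$, take $(0,1)$.
- If $\Xi_k=-1$, take $(1,0)$.
- If $\Xi_k=0$, take both equal to a Bernoulli variable with mean $(q_k-t)/(1-2t)$.

Both $U^1$ and $U^2$ have the law of $U$. Repeat the construction with the same $\Xi$ and otherwise fresh randomness, including a fresh $\Theta$, to obtain $(U^3,U^4)$. Then

$$
U^2-U^1=U^4-U^3=\Xi.
$$

Finally, draw the pairs $(C^i,B^i)$ conditionally independently from the law of $(C,B)$ given $U=U^i$. Put

$$
\Delta=C^2-C^1-C^4+C^3,\qquad S=B^2-B^1-B^4+B^3.
$$

**Step 3: the concepts form a parallelogram.** The vector $S$ is a signed sum of the four errors $B^i-U^i$. Subadditivity and concavity of entropy give

$$
H(S)\le4H(B-U)\lesssim\delta\log(2/\delta)\,N.
$$

Let $\mathcal G$ be the event that all four pairs are good and that $|B^2-B^1|_0,|B^4-B^3|_0\le\tau N$. We have $\mathbb E|\Xi|_0\le\tau N/4$. Chernoff's inequality for $\Xi$ and Markov's inequality for the errors give

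$$
\mathbb P(\mathcal G^c)\lesssim\epsilon^\beta+e^{-\Omega(N)}+\delta.
$$

For each value $x$ of $S$, let $\psi(x)$ be some $d\in\{-2,\dots,2\}^N$ with $|d|_0\le2\alpha N$ and $\|Wd-Vx\|_*\le4\eta$. Put $\psi(x)=0$ if there is none. On $\mathcal G$, (5) shows that $\Delta$ is such a vector for $x=S$. Lemma A.5(a) then gives $|\Delta-\psi(S)|_0<\rho N$.

Conditional expectation is the best predictor in mean square. Applying (4) to each $C^i$, we obtain

$$
\begin{aligned}
\mathbb E|\Delta|^2&\le\mathbb E|\Delta-\psi(S)|^2+\mathbb E\big|\mathbb E[\Delta\mid S]\big|^2\\
&\lesssim\big(\epsilon^\beta+e^{-\Omega(N)}+\delta\log(2/\delta)\big)N.
\end{aligned} \tag{6}
$$

**Step 4: each concept is nearly affine.** Fix $j$. Put $f(u)=\mathbb E[C_j\mid U=u]$ and $D=f(U^2)-f(U^1)$. By conditional independence,

$$
\mathbb E\Delta_j^2=4\,\mathbb E\operatorname{Var}(C_j\mid U)+2\,\mathbb E\operatorname{Var}(D\mid\Xi). \tag{7}
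$$

First condition on $\Theta$. Let $\sigma_k^2=q_k(1-q_k)\in[a/2,1/4]$, and expand $f$ in the orthonormal basis

$$
\chi_I(u)=\prod_{k\in I}\frac{u_k-q_k}{\sigma_k},\qquad I\subseteq[M].
$$

Then $D=\sum_I\hat f(I)D_I$, where $D_I=\chi_I(U^2)-\chi_I(U^1)$. The triples $(\Xi_k,U^1_k,U^2_k)$ are independent, so the residuals $D_I-\mathbb E[D_I\mid\Xi]$ are orthogonal. Direct calculation gives, for $i=1,2$,

$$
\mathbb E\chi_{\{k\}}(U^1)\chi_{\{k\}}(U^2)=1-\frac t{\sigma_k^2}\in[0,1-4t],
$$

$$
\mathbb E\big(\mathbb E[\chi_{\{k\}}(U^i)\mid\Xi_k]\big)^2\le\frac{t+t^2/(1-2t)}{\sigma_k^2}\le\frac{4t}a.
$$

For $|I|\ge2$, it follows that $\mathbb ED_I^2\ge8t$ and $\mathbb E(\mathbb E[D_I\mid\Xi])^2\le4(4t/a)^2\le4t$. Averaging over $\Theta$,

$$
\mathbb E\operatorname{Var}(D\mid\Xi,\Theta)\ge4t\,\mathbb E\sum_{|I|\ge2}\hat f(I)^2. \tag{8}
$$

Let $\lambda_k(\Theta)=\hat f(\{k\})/\sigma_k$. Then $\mathbb E[D\,\Xi_k\mid\Theta]=2t\lambda_k(\Theta)$. Since $\Xi$ is independent of $\Theta$, Bessel's inequality for the orthonormal variables $\Xi_k/\sqrt{2t}$ gives

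$$
\mathbb E\big(\mathbb E[D\mid\Xi,\Theta]-\mathbb E[D\mid\Xi]\big)^2\ge2t\sum_k\operatorname{Var}\lambda_k(\Theta). \tag{9}
$$

The left sides of (8) and (9) add up to $\mathbb E\operatorname{Var}(D\mid\Xi)$. With $\bar\lambda=\mathbb E\lambda(\Theta)$, regularity yields

$$
a\operatorname{Var}\big(f(U)-\langle\bar\lambda,U\rangle\big)\le\mathbb E\sum_{|I|\ge2}\hat f(I)^2+\frac14\sum_k\operatorname{Var}\lambda_k(\Theta)\le\frac{\mathbb E\operatorname{Var}(D\mid\Xi)}{4t}.
$$

Together with (7), this gives $\operatorname{Var}(C_j-\langle\bar\lambda,U\rangle)\lesssim\mathbb E\Delta_j^2$.

**Step 5: matching.** Let $J=\{j:\mathbb E\Delta_j^2\le\zeta_0\}$ for a small constant $\zeta_0$. For $j\in J$, apply Lemma A.4 with a constant additive term. Since $C_j$ is not nearly constant, it agrees with some $U_{\pi(j)}$ or its complement, except with probability $\lesssim\mathbb E\Delta_j^2$.

Two distinct concepts agree with probability in $[a,1-a]$. Hence $\pi$ is injective when $\zeta_0$ is small. Also $N-|J|\le\mathbb E|\Delta|^2/\zeta_0$, and replacing $U$ by $B$ costs at most $\delta N$ in total. Thus $\operatorname{Err}(B)\lesssim\mathbb E|\Delta|^2/N+\delta$, and (6) completes the proof. ∎

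### A.3 Proof of Theorem 3.3

**Construction.** Choose integer powers of two $r$ and $u$ with

$$
\log(1/\epsilon)\le r<2\log(1/\epsilon),\qquad\sqrt\epsilon/(2r)<u\le\sqrt\epsilon/r.
$$

Put $n=\log(4r/u)$ and $D_k=(WC)_k-(WC)_K$. Draw a parameter $\omega$ uniformly from $[r,2r]$. For $k<K$, let $B_{k,0},\dots,B_{k,n-1}$ be the binary digits of

$$
\big\lfloor\big((D_k+\omega)\bmod4r\big)/u\big\rfloor.
$$

The head outputs $\hat D_k=u\sum_i2^iB_{k,i}-\omega$ for $k<K$, and $\hat D_K=0$. The width is $M=(K-1)n=(1+o(1))Q$, and $K=o(M)$.

**Risk.** Let $x_k=\hat D_k-D_k$. Then $|x_k|\le u$ if $|D_k|\le r$, and $|x_k|\le|D_k|+3r$ always. With $q=\operatorname{softmax}(WC)$, the divergence is at most

$$
\sum_kq_k(e^{x_k}-1-x_k)\le u^2+\sum_kq_k\,\mathbb I(|D_k|>r)\,e^{|D_k|+3r}.
$$

The arithmetic–harmonic mean inequality gives $q_k\le K^{-2}\sum_le^{D_k-D_l}$, so $\mathbb Eq_k^2\lesssim K^{-2}$. Given $C$, each $D_k$ is a centered Gaussian with variance at most two. By Hölder's inequality, the expected risk over $(W,\omega)$ is at most

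$$
u^2+O\big(e^{3r-r^2/16}\big)=o(\epsilon).
$$

**Correlations.** By (2), every binary unit $A$ satisfies $\sum_j\operatorname{Cov}(C_j,A)^2\lesssim1$. The two leading digits of all logits therefore contribute $O(K)$ in total.

Fix $k$, and let $i\le n-3$. The sign $s_i=1-2B_{k,i}$ is a square wave in $D_k+\omega$ with period $2^{i+1}u$. This period divides $r$, so the phase is uniform. If $|c-\tilde c|_0=m$, then $D_k(c)-D_k(\tilde c)\sim\mathcal N(0,2m/N)$. The Fourier series of the square wave gives

$$
G(m):=\sum_{i=0}^{n-3}\mathbb E_{W,\omega}[s_i(c)s_i(\tilde c)]
=\sum_{l\ge1\text{ odd}}\frac8{\pi^2l^2}\sum_{i=0}^{n-3}\exp\Big(-\frac{\pi^2l^2m}{4^iu^2N}\Big).
$$

We have $0\le G\le n$. Since $\sum_{i\in\mathbb Z}4^ixe^{-4^ix}$ is bounded over $x>0$, we also have $|G'(m)|\lesssim1/m$.

Let $\tilde C$ be an independent copy of $C$, and put $m=|C-\tilde C|_0$. Then $\mathbb Em\ge aN$. Applying (1) to each copy gives $\operatorname{Var}m\lesssim N$ and $\mathbb P(m<aN/2)\le e^{-\Omega(N)}$. Hence $\mathbb E(G(m)-G(\mathbb Em))^2\lesssim1/N$.

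The variable $\langle C-p,\tilde C-p\rangle$ has mean zero, and its second moment is $\lesssim N$ by (2). By Cauchy–Schwarz,

$$
\mathbb E_{W,\omega}\sum_{i=0}^{n-3}\sum_j\operatorname{Cov}(C_j,s_i)^2=\mathbb E\big[\langle C-p,\tilde C-p\rangle\,(G(m)-G(\mathbb Em))\big]\lesssim1.
$$

The expected sum of all squared covariances is thus $O(K)=o(M)$. By Markov's inequality and Fubini's theorem, with high probability some $\omega$ gives both the risk bound and the covariance bound.

For any binary $A$,

$$
\mathbb P(C_j\ne A)\ge\mathbb E[(C_j-p_j)(C_j-A)]\ge a/2-|\operatorname{Cov}(C_j,A)|.
$$

Summing over any matching gives $\operatorname{Err}(B)\ge a/2-o(1)$.

**Regularity.** If $Q\le H$, Lemma A.3 gives $H(B)\ge(1-o(1))M$. The divergence of the law of $B$ from the uniform law is then $o(M)$, and Marton's inequality applies. ∎

### A.4 Proof of Theorem 3.4

For part (a), we first show that the true concepts add almost no linear dimensions to the learned code.

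**Lemma A.6.** *Fix $s\in(0,1)$, and suppose that $\epsilon\to0$ and $Q/N\to\infty$. With high probability, for every ICBM with risk at most $\epsilon$ and $M\le2N$, the covariance matrix of the joint vector $(B,C)$ has at most $M+sN$ eigenvalues larger than $s$.*

*Proof.* Append a constant coordinate to $B$, so that $v$ is absorbed into $V$. Let $n=\lceil1024/s^3\rceil N$. Let $\mathbf C$ have $n$ independent columns $C^i\sim\mu$, independent of $W$.

Call a binary $(M+1)\times n$ matrix $\mathbf B$, with $M\le2N$ and columns $B^i$, a *witness* if

1. the matrix $\mathbf J$ obtained by stacking $\mathbf B$ and $\mathbf C$ has at least $M+1+sN/2$ singular values that are at least $\sqrt{sn/2}$;
2. some $V$ satisfies $\frac1n\sum_i\|WC^i-VB^i\|_*\le\eta$.

*Witnesses are unlikely.* Fix $\mathbf B$ and $\mathbf C$ satisfying condition 1, and suppose that condition 2 holds. After subtracting a constant from each column of $W\mathbf C-V\mathbf B$, at most a fraction $\sqrt\eta$ of its entries exceed $\sqrt\eta$ in absolute value. More than half of the rows contain at most $3\sqrt\eta\,n$ such entries. Let $k_0$ be the first of these rows. There are at least $(K-1)/2$ others.

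Write $w_k$ for row $k$ of $W$. For each of these other rows $k$, there is a set $I$ of at most $6\sqrt\eta\,n\le sN/4$ columns such that

$$
|(w_k-w_{k_0})\mathbf CP_I|\le2\sqrt{\eta n}. \tag{10}
$$

Here $P_I$ projects onto the orthogonal complement of the rows of $\mathbf B$ and the coordinate vectors indexed by $I$.

The matrix $\mathbf JP_I$ differs from $\mathbf J$ by rank at most $M+1+sN/4$, and its $\mathbf B$-block is zero. So $\mathbf CP_I$ has at least $\lceil sN/4\rceil$ singular values that are at least $\sqrt{sn/2}$. Given $w_{k_0}$, (10) therefore confines a projection of $w_k$ of dimension $\lceil sN/4\rceil$ to a ball of radius $\sqrt{8\eta/s}$.

A standard Gaussian in dimension $d$ lies in a given ball of radius $x\sqrt d$ with probability at most $(x\sqrt e)^d$. Hence (10) holds for some $I$ with probability at most

$$
2^n(10\sqrt\eta/s)^{sN/4}\le\epsilon^{sN/32}.
$$

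The rows of $W$ are independent, so condition 2 has probability at most $2^{K-sNQ/32}$. There are at most $2^{(2N+2)n}$ choices of $\mathbf B$. Since $Q/N\to\infty$ and $K=o(Q)$, a witness exists with probability $o(1)$. Thus, with high probability over $W$, a witness exists with conditional probability less than $1/4$.

*A counterexample supplies witnesses.* Fix such a $W$, and suppose that an ICBM violates the lemma. Draw $n$ independent pairs $(B^i,C^i)$ from it. By Lemma A.1, condition 2 holds with probability at least $1-\epsilon^\beta$.

The matrix $\Sigma=\mathbb E\,\mathbf J\mathbf J^\top/n$ has more than $M+sN$ eigenvalues larger than $s$. Its dimension is at most $4N$, so

$$
\mathbb E\|\mathbf J\mathbf J^\top/n-\Sigma\|_F^2\le(4N)^2/n\le s^3N/64.
$$

If condition 1 fails, at least $sN/4$ ordered eigenvalues move by more than $s/2$. The Hoffman–Wielandt inequality then makes this squared norm at least $s^3N/16$, which has probability at most $1/4$. So a witness exists with probability greater than $1/2$, a contradiction. ∎

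**Proof of (a).** By a diagonal argument, Lemma A.6 holds with some $s=s_N\to0$. By (2) and interlacing, the joint covariance matrix has at least $N$ eigenvalues that are at least $a/2$. Hence $M^*\ge(1-s)N$. The true model gives $M^*\le N$.

Now take ICBMs with risk at most $\epsilon$ and $M\le(1+o(1))N$. It suffices to show that every subsequence has a further subsequence along which $\operatorname{Err}(B)\to0$.

*Splitting the spectrum.* Let $m_N(\Gamma)$ be $1/N$ times the sum of the eigenvalues of $\operatorname{Cov}(B)$ that are at most $\Gamma$. This function is nondecreasing and bounded by one. Pass to a subsequence along which it converges for every integer $\Gamma$.

Fix a small $\xi>0$. We can choose a constant $\Gamma$, and then $\Gamma_N\to\infty$ slowly, so that $m_N(\Gamma_N)-m_N(\Gamma)\le\xi$ for large $N$. Let $P,P',P''$ be the spectral projections of $\operatorname{Cov}(B)$ for $[0,\Gamma]$, $(\Gamma,\Gamma_N]$ and $(\Gamma_N,\infty)$. Then

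$$
\mathbb E|P'(B-\mathbb EB)|^2\le\xi N,\qquad\operatorname{rank}P''=o(N). \tag{11}
$$

*Regressing the code on the concepts.* Write $P(B-\mathbb EB)=\Lambda(C-p)+R$, where $R$ is uncorrelated with $C$. By (2), $\|\Lambda\|^2\le2\Gamma/a$.

Up to a constant, $(C,R)$ is the image of $(B,C)$ under a linear map of bounded norm. By Lemma A.6, all but $M+sN$ eigenvalues of its covariance matrix are $o(1)$. This matrix is block diagonal, and the block $\operatorname{Cov}(C)$ accounts for $N$ of the exceptions. Hence all but $M-N+sN=o(N)$ eigenvalues of $\operatorname{Cov}(R)$ are $o(1)$.

Let $Z$ be the sum of $P''(B-\mathbb EB)$ and the component of $R$ in its exceptional eigenspaces. It lies in a fixed subspace of dimension $d=o(N)$, and $\mathbb E|Z|^2\lesssim N$. Round its coordinates in an orthonormal basis of this subspace to integers, add $\mathbb EB-\Lambda p$, and call the result $S$. The maximum entropy bound for integer variables and (11) give

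$$
H(S)\lesssim d\log(2N/d)=o(N),\qquad\mathbb E|B-\Lambda C-S|^2\lesssim\xi N.
$$

By (4), there is $C^*\sim\mu$, independent of $S$, with $\mathbb E|C-C^*|_0=o(N)$. Since $\|\Lambda\|$ is bounded, we have $\mathbb E|B-\Lambda C^*-S|^2\lesssim\xi N$ for large $N$.

*Matching.* Apply Lemma A.4 to each coordinate of $B$. This gives a binary vector $\hat B$ with $\mathbb E|B-\hat B|_0\lesssim\xi N$, in which every coordinate is some $C^*_j$, some $1-C^*_j$, or a function of $S$. Let $J$ be the set of indices $j$ that occur. Then

$$
\begin{aligned}
H(B)&\le H(C^*_J)+H(S)+O\big(\xi\log(1/\xi)N\big)\\
&\le H-h(a)(N-|J|)+O\big(\xi\log(1/\xi)N\big).
\end{aligned}
$$

Lemma A.3 gives $H(B)\ge H-o(N)$. Therefore $N-|J|\lesssim\xi\log(1/\xi)N$.

Match each $j\in J$ to one unit in which it occurs. This matching is injective, and replacing $C^*$ by $C$ costs $o(N)$. Hence $\limsup\operatorname{Err}(B)\lesssim\xi\log(1/\xi)$. Letting $\xi\to0$ proves (a). ∎

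**Proof of (b).** Here $H=N$. Lemma A.3 gives $M\ge H(B)\ge(1-o(1))\min\{N,Q\}$. The true model and Theorem 3.3 give the matching upper bound.

If $Q\ge(1+\gamma)N$ and $M\le(1+o(1))N$, then $M-H(B)=o(N)$. By Marton's inequality, $B$ is $o(1)$-regular. Theorem 3.2, applied with $\min\{\gamma,1\}$, completes the proof. ∎

### A.5 Proof of Proposition 3.1

**Proof of (a).** Take $\Theta$ constant. Inequality (1) follows from McDiarmid's inequality.

**Proof of (b).** Suppose that groups have size at most $m$ and configurations have probability at least $u$. McDiarmid's inequality over the groups gives (1), with $m/8$ in place of $a^{-1}$.

Write the law of one group as $u\cdot\mathrm{Unif}+(1-u)\nu$. All probabilities of $\nu$ are at least $u/2$. The channel that flips each bit independently with probability $a$ tends to the identity as $a\to0$. So, for small $a=a(m,u)$, $\nu$ is the image of a probability law under this channel.

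Let $\Theta$ record either the uniform component or the channel input. Then

$$
\mathbb E\operatorname{Var}(f\mid\Theta)\ge u\operatorname{Var}_{\mathrm{Unif}}f\ge u2^{-m}\operatorname{Var}f.
$$

Equivalently, the squared maximal correlation between the group and $\Theta$ is at most $1-u2^{-m}$. The maximal correlation of a product of independent pairs is the largest of their maximal correlations [20]. This proves regularity.

**Proof of (c).** Use spins $x_k\in\{\pm1\}$. An edge with coupling $J_{kl}$ contributes a factor proportional to $1+bx_kx_l$, where $b=\tanh J_{kl}$. We have

$$
1+bx_kx_l=\frac12\sum_{\vartheta=\pm1}\big(1+\vartheta\sqrt{|b|}\,x_k\big)\big(1+\vartheta\operatorname{sgn}(b)\sqrt{|b|}\,x_l\big).
$$

Let $\Theta$ collect these edge variables. Given $\Theta$, the spins are independent with bounded fields. Given the spins, the edge variables are independent, each with bias $O(\sqrt{|b|})$.

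Consider the reversible chain that resamples $\Theta$ and then the spins. Changing one spin affects only the incident edge variables, and each edge variable affects two spins. For bounded degree and small couplings, the chain therefore contracts Hamming-Lipschitz constants by a factor $1/2$. Its nontrivial eigenvalues are then at most $1/2$, which gives $\operatorname{Var}\mathbb E[f\mid\Theta]\le\frac12\operatorname{Var}f$. This proves regularity.

Finally, for small couplings, the row and column sums of the Dobrushin interdependence matrix are at most $1/2$. Under this condition, Külske's theorem [21] gives (1) with an absolute constant. ∎
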